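# From One Shared Term to a Hierarchy: Dimension-Free Approximation of Joint Chance Constraints with Independent Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Sim, Sun and Teo approximate a joint chance constraint with $m$ rows by a CVaR bound in which all rows share one auxiliary affine term. We allow each member of a family of subsets of rows to share a term. A nested family of at most $2m-1$ subsets gives a safe convex approximation that contains theirs and is less than twice as large.

For independent uncertainties with given supports and directional deviations, and risk level $\epsilon\le 0.1$, we show that a suitable nested family loses at most a factor $C\kappa$ in the scale of the uncertainty. Here $C$ is a large absolute constant, and $\kappa$ measures the asymmetry of the data and the effect of any covariance bound. The original approximation and the optimized Bonferroni approximation can lose a factor of order $\sqrt{\ln m}$ even when $\kappa=1$. The family is computed deterministically in polynomial time from a candidate solution. Under right-hand side uncertainty no candidate is needed and the guarantee is global. We also show that unrestricted families are exact, up to boundary cases, over all distributions that obey the underlying single-row bounds.

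## 1 Introduction

Many optimization models require a system of uncertain linear inequalities to hold with high probability. We study the problem

$$
\min\ \boldsymbol c'\boldsymbol x\quad\text{s.t.}\quad \mathrm P\big(y_i(\tilde{\boldsymbol z})\le 0,\ i\in\mathcal M\big)\ge 1-\epsilon\ \ \ \forall\,\mathrm P\in\mathcal F,\qquad (\boldsymbol x,\boldsymbol Y)\in X. \tag{1}
$$

Here $\mathcal M=\{1,\dots,m\}$, the rows $y_i(\boldsymbol z)=y_i^0+\boldsymbol y_i'\boldsymbol z$ are affine functions on $\mathbb R^N$, $\boldsymbol Y$ collects their coefficients, and $X$ is convex. The family $\mathcal F$ consists of the distributions that fit given information on support, covariance, independence and directional deviations.

Because (1) is hard to solve, the chance constraint is usually replaced by a convex sufficient condition, called a safe approximation. The oldest one splits $\epsilon$ among the rows by Bonferroni's inequality; see Nemirovski and Shapiro [16] and, for optimized splits, Xie, Ahmed and Jiang [19]. Chen, Sim, Sun and Teo [5] instead bound the conditional value-at-risk (CVaR) of a weighted maximum of the rows, using an inequality of Meilijson and Nadas [15]. Their main result (Theorems 6 and 7 there) is that this is safe and, with suitable weights, at least as good as the Bonferroni approach. It does not say how far the approximation is from (1).

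Later work answered such questions for other families of distributions. Zymler, Kuhn and Rustem [20] showed that worst-case CVaR with optimal weights is essentially exact when only means and covariances are known. Hanasusanto et al. [10] obtained exact conic formulations under mean and dispersion information. Wasserstein balls are treated in [7], and scenario-wise scaling of CVaR in [3]. These results do not exploit independence of the coordinates. Chen, Sim and Xu [8] capture part of it by infinitely many moment constraints. Nemirovski and Shapiro [17] exploit it by sampling amplified noise, which gives safety with high confidence rather than with certainty.

We measure conservatism by the scale of the uncertainty. Say that $\boldsymbol Y$ has **margin** $\tau$ if

$$
\mathrm P\big(y_i(\tau\tilde{\boldsymbol z})\le0,\ i\in\mathcal M\big)\ge1-\epsilon\qquad\forall\,\mathrm P\in\mathcal F .
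$$

A safe scheme has **factor** $\tau$ if it accepts every $\boldsymbol Y$ with margin $\tau$, for some choice of its parameters. For independent uncertainties with given supports and deviations, we know of no earlier deterministic tractable scheme whose factor is bounded independently of $m$, $N$ and $\epsilon$.

This paper makes four contributions.

1. We give a safe convex approximation, indexed by a family of subsets of rows, that contains the approximation of [5] (Theorem 1). With unrestricted families it extracts everything that the single-row bounds imply, up to boundary cases (Theorem 2).
2. For independent uncertainties and $\epsilon\le0.1$, nested families of at most $2m-1$ sets have factor $2\cdot10^5\kappa$, with $\kappa$ defined in (7), and are computable in polynomial time (Theorem 3).
3. Under the same assumptions and right-hand side uncertainty, convex programming gives a solution of (1) with this guarantee (Corollary 1).
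4. The approximation of [5] has factor at least of order $\sqrt{\ln m/\ln(1/\epsilon)}$, whatever weights and single-row bounds it uses (Theorem 4).

The constant in Theorem 3 is not optimized, and its interest lies in its independence of the dimensions. It does not appear in the approximation itself.

The proof of Theorem 3 uses chaining, as developed by Talagrand [18] for Gaussian processes and by Bednorz and Latała [1] for Bernoulli processes. Our Lemma 1 is a version of a result of Liu and Zadik [14], and we prove it by their method. The functional (8) adapts a majorizing measure functional of the type in Hu, Wang and Wu [12]. The idea of optimizing such a measure and rounding it to a tree is due, in the Gaussian case, to Borst et al. [2].

Section 2 recalls the single-row bounds. Section 3 develops the approximation and its guarantees. Section 4 compares it with earlier schemes, and Section 5 concludes.

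**Notations** Vectors are in bold face and $x^+=\max\{x,0\}$. We identify an affine function $w(\boldsymbol z)=w^0+\boldsymbol w'\boldsymbol z$ with $(w^0,\boldsymbol w)\in\mathbb R^{N+1}$. The Euclidean norm is $\|\cdot\|$.

## 2 Bounds for Individual Constraints

We use the model of [5], reading its data as upper bounds.

**Assumption U:** The vector $\tilde{\boldsymbol z}$ has mean zero and lies in the box $\mathcal W=[-\underline{\boldsymbol z},\bar{\boldsymbol z}]$, where $\underline{\boldsymbol z},\bar{\boldsymbol z}>\boldsymbol 0$. If a matrix $\boldsymbol\Sigma\succ0$ is given, the covariance is at most $\boldsymbol\Sigma$. The first $I$ coordinates are independent. Their forward and backward deviations [6] are at most $p_j>0$ and $q_j>0$, that is,

$$
\mathrm E e^{\theta\tilde z_j}\le e^{p_j^2\theta^2/2},\qquad \mathrm E e^{-\theta\tilde z_j}\le e^{q_j^2\theta^2/2}\qquad(\theta\ge0,\ j\le I).
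$$

Let $\mathcal F$ be the family of all such distributions. Chen and Sim [4] (see also [5, Theorems 2 and 3]) show that each of the following is a sublinear upper bound on $\mathrm E\,w(\tilde{\boldsymbol z})^+$:

$$
\begin{aligned}
&\Pi^1(w)=\big(\max_{\boldsymbol z\in\mathcal W}w(\boldsymbol z)\big)^+,\qquad \Pi^2(w)=w^0+\Pi^1(-w),\\
&\Pi^3(w)=\tfrac12\Big(w^0+\sqrt{(w^0)^2+\boldsymbol w'\boldsymbol\Sigma\boldsymbol w}\Big),\\
&\Pi^4(w)=\inf_{\theta>0}\frac1{e\theta}\exp\Big(\theta w^0+\frac{\theta^2}2\sum_{j\le I}\max\{p_jw_j,-q_jw_j\}^2\Big),\qquad \Pi^5(w)=w^0+\Pi^4(-w).
\end{aligned}
$$

Here $\Pi^4(w)=\infty$ if $w_j\ne0$ for some $j>I$, and $\Pi^3$ is omitted if no $\boldsymbol\Sigma$ is given. The combined bound

$$
\Pi(w)=\inf\Big\{\sum_l\Pi^l(w_{(l)}):\ \sum_lw_{(l)}=w\Big\}
$$

is finite and sublinear, and

$$
\mathrm E\,w(\tilde{\boldsymbol z})^+\le\Pi(w)\le\min_l\Pi^l(w). \tag{2}
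$$

Replacing $\Pi^l(w)$ by $w^0+\Pi^l(-w)$ permutes the five bounds. Hence

$$
\Pi(w)=w^0+\Pi(-w). \tag{3}
$$

Let $\mathcal F_\Pi\supseteq\mathcal F$ be the family of all distributions that satisfy the first inequality of (2) for every $w$. Since $\Pi\le\Pi^1$, they are supported in $\mathcal W$.

## 3 Joint Chance Constraints

Fix $\mathcal J\subseteq\mathcal M$ and weights $\alpha_i>0$. The approximation of [5] requires

$$
\max_{\boldsymbol z\in\mathcal W}y_i(\boldsymbol z)\le0\qquad(i\notin\mathcal J), \tag{4}
$$

together with a scalar $\beta$ and one affine function $w$ such that

$$
\beta+\frac1\epsilon\Big(\Pi(w-\beta)+\sum_{i\in\mathcal J}\Pi(\alpha_iy_i-w)\Big)\le0. \tag{5}
$$

The term $w$ represents what all rows have in common. It cannot represent several groups of similar rows at once.

Let $\mathcal S$ be a family of nonempty subsets of $\mathcal J$. We introduce an affine function $w_S$ for each $S\in\mathcal S$, keep (4), and replace (5) by

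$$
\alpha_iy_i=\beta+\sum_{S\in\mathcal S:\,i\in S}w_S\quad(i\in\mathcal J),\qquad\quad
\beta+\frac1\epsilon\sum_{S\in\mathcal S}\Pi(w_S)\le0. \tag{6}
$$

By subadditivity of $\Pi$, several terms attached to the same set can always be merged into their sum.

We call $\mathcal S$ a **hierarchy** if it contains $\mathcal J$ and all its singletons, and any two members are nested or disjoint. A hierarchy has at most $2m-1$ members. Thus (6) uses $\Pi$ at most $2m-1$ times, against $m+1$ times in (5) when $\mathcal J=\mathcal M$.

**Theorem 1** *Under Assumption U, fix $\boldsymbol\alpha$, $\mathcal J$ and $\mathcal S$.*

**(a)** *The system (4), (6) is jointly convex in $\boldsymbol Y$, $\beta$ and $(w_S)$. It implies the joint chance constraint for every distribution in $\mathcal F_\Pi$.*

**(b)** *If $\mathcal S$ is a hierarchy, every $\boldsymbol Y$ feasible in (5) is feasible in (6).*

**Proof :** (a) Convexity follows from that of $\Pi$. The equations in (6) give $(\max_{i\in\mathcal J}\alpha_iy_i-\beta)^+\le\sum_Sw_S^+$ pointwise. Therefore

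$$
\mathrm E\Big(\max_{i\in\mathcal J}\alpha_iy_i(\tilde{\boldsymbol z})-\beta\Big)^+\le-\epsilon\beta ,
$$

and in particular $\beta\le0$. If $\beta<0$, Markov's inequality shows that some row of $\mathcal J$ is violated with probability at most $\epsilon$. If $\beta=0$, that probability is zero. The other rows hold almost surely by (4).

(b) Attach $w-\beta$ to $\mathcal J$, attach $\alpha_iy_i-w$ to $\{i\}$, and set the other terms to zero. ■

### 3.1 Exactness relative to the single-row bounds

Theorem 1(a) has a converse up to the strictness of two inequalities. So an argument that uses only the validity of $\Pi$ cannot do better than (6), except in boundary cases.

**Theorem 2** *Under Assumption U, suppose that*

$$
\sup_{\mathrm P\in\mathcal F_\Pi}\mathrm P\big(\max_iy_i(\tilde{\boldsymbol z})\ge0\big)<\epsilon .
$$

*Then (6) holds with $\mathcal J=\mathcal M$, some $\boldsymbol\alpha>\boldsymbol0$, and some family of at most $m(N+1)$ sets.*

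**Proof :** Let $\mathcal Z=\{\zeta\in\mathbb R^{N+1}:\langle\zeta,w\rangle\le\Pi(w)\ \forall w\}$. This compact convex set plays the role of a lift zonoid [13]. It contains $0$, and by (3) it is invariant under $\zeta\mapsto(1,\boldsymbol0)-\zeta$. Since $\Pi\le\Pi^1$, each $\zeta\in\mathcal Z$ is nonpositive on every $w$ that is nonpositive on $\mathcal W$. Hence $\zeta=\lambda(1,\boldsymbol z)$ with $\lambda\ge0$ and $\boldsymbol z\in\mathcal W$.

With $S$ ranging over all nonempty subsets of $\mathcal M$, define

$$
G(v_1,\dots,v_m)=\inf\Big\{\sum_S\Pi(w_S):\ \sum_{S\ni i}w_S=v_i\ \ \forall i\Big\}.
$$

This function is finite and sublinear. Because $\sum_i\langle\zeta_i,v_i\rangle=\sum_S\langle\sum_{i\in S}\zeta_i,w_S\rangle$, it is the support function of

$$
\mathcal Q=\Big\{(\zeta_1,\dots,\zeta_m):\ \sum_{i\in S}\zeta_i\in\mathcal Z\ \ \forall S\Big\}.
$$

Given a point of $\mathcal Q$, put $\zeta_0=(1,\boldsymbol0)-\sum_{i\ge1}\zeta_i$. By the invariance of $\mathcal Z$, every subsum of $\zeta_0,\dots,\zeta_m$ lies in $\mathcal Z$. Write $\zeta_i=\lambda_i(1,\boldsymbol z_i)$. The distribution with mass $\lambda_i$ at $\boldsymbol z_i$ belongs to $\mathcal F_\Pi$, since under it

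$$
\mathrm Ew^+=\max_{S\subseteq\{0,\dots,m\}}\Big\langle\sum_{i\in S}\zeta_i,w\Big\rangle\le\Pi(w).
$$

If $\langle\zeta_i,y_i\rangle\ge0$ for all $i\ge1$, this distribution gives the event $\{\max_iy_i\ge0\}$ probability at least $\sum_{i\ge1}\lambda_i$. As $\mathcal Q$ is compact, the minimax theorem yields

$$
\inf_{\boldsymbol\alpha\ge\boldsymbol0}G(1+\alpha_1y_1,\dots,1+\alpha_my_m)
=\max\Big\{\sum_{i\ge1}\lambda_i:\ (\zeta_i)\in\mathcal Q,\ \langle\zeta_i,y_i\rangle\ge0\ \forall i\Big\}<\epsilon .
$$

By continuity we may take $\boldsymbol\alpha>\boldsymbol0$. This gives terms $w_S$ that satisfy (6) with $\beta=-1$.

Finally, minimize $\sum_S\theta_S\Pi(w_S)$ over $\theta_S\ge0$ subject to $\sum_{S\ni i}\theta_Sw_S=1+\alpha_iy_i$ for all $i$. This linear program has $m(N+1)$ equations, so a basic optimal solution has at most that many nonzero entries. The terms $\theta_Sw_S$ prove the claim. ■

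Theorem 2 is an existence statement, and it concerns $\mathcal F_\Pi$, which contains dependent distributions. We next compare (6) with $\mathcal F$ itself, using only hierarchies.

### 3.2 A dimension-free guarantee

Suppose $I=N$. Put $s_j=\max\{p_j,q_j\}$ and $r_j=\max\{\underline z_j,\bar z_j\}$. We assume $s_j\le r_j$. This loses nothing, because by Hoeffding's lemma a deviation bound larger than $r_j$ can be replaced by $r_j$ without changing $\mathcal F$. Let $\kappa\ge1$ be the least number such that, for all $j$,

$$
s_j\le\kappa\min\{p_j,q_j\},\qquad r_j\le\kappa\min\{\underline z_j,\bar z_j\},\qquad \operatorname{diag}(s_1^2,\dots,s_N^2)\preceq\kappa^2\boldsymbol\Sigma . \tag{7}
$$

The last condition is dropped if no $\boldsymbol\Sigma$ is given. In that case symmetric data have $\kappa=1$, whatever the ratios $r_j/s_j$. The distributions themselves need not be symmetric.

**Theorem 3** *Suppose Assumption U holds with $I=N$, and $\epsilon\le0.1$. If $\boldsymbol Y$ has margin $2\cdot10^5\kappa$, then it satisfies (4) and (6) with*

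$$
\mathcal J=\{i:\boldsymbol y_i\ne\boldsymbol0\},\qquad \alpha_i=\Big(\sum_js_j^2y_{ij}^2\Big)^{-1/2},
$$

*and some hierarchy $\mathcal S$. The hierarchy can be found from $\boldsymbol Y$ deterministically, in a number of real operations (including $\exp$ and $\ln$) polynomial in $m$, $N$, $\ln(1/\epsilon)$ and $\ln\max_j(r_j/s_j)$.*

We first normalize. Rows outside $\mathcal J$ are constants, and any margin forces them to satisfy (4). We therefore take $\mathcal J=\mathcal M$. Rescale the coordinates so that $s_j=1$, and write

$$
\alpha_iy_i(\boldsymbol z)=\boldsymbol a_i'\boldsymbol z-b_i,\qquad\|\boldsymbol a_i\|=1,\qquad \boldsymbol a_0=\boldsymbol0 .
$$

Let $n_j=\lfloor r_j^2\rfloor$ and $\rho_j=\sqrt{n_j}$, so that $1\le\rho_j\le r_j\le\sqrt2\rho_j$. Let $K$ be the least positive integer with $2^K\ge\sum_jn_j$. Define

$$
D_k(\boldsymbol u)=\sum_j\min\{4^ku_j^2,\ n_j\}.
$$

The function $\sqrt{D_k(\boldsymbol u-\boldsymbol v)}$ is a metric.

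An **allocation** is a probability vector $\mu=(\mu_0,\dots,\mu_m)$ with $\mu_0=1-\epsilon$. Put

$$
h_k(i)=-\ln\sum_{l=0}^m\mu_l\,e^{-D_k(\boldsymbol a_i-\boldsymbol a_l)/8},\qquad
\Psi_i(\mu)=\sum_{k=1}^K2^{-k}h_k(i). \tag{8}
$$

Each $\Psi_i$ is nonnegative, continuous and convex. As in the Bonferroni approach, $\mu$ divides the risk $\epsilon$ among the rows. In (8), however, a row also benefits from the risk given to rows near it.

Two propositions give the theorem. The first turns an allocation into a hierarchy.

**Proposition 1** *From any allocation $\mu$ and the vectors $\boldsymbol a_i$ one can construct, in time polynomial in $m,N,K$, a hierarchy for which (6) holds whenever*

$$
b_i\ge440\,\big(1+\Psi_i(\mu)\big)\qquad\forall i. \tag{9}
$$

**Proof :** *Centers.* Fix $k\in\{1,\dots,K\}$. Put $g_k(i)=1+h_k(i)$ and

$$
B_k(i)=\{l\in\{0,\dots,m\}:D_k(\boldsymbol a_i-\boldsymbol a_l)\le8g_k(i)\}.
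$$

By (8), $e^{-h_k(i)}\le\mu(B_k(i))+e^{-g_k(i)}$. Hence $\mu(B_k(i))\ge e^{-g_k(i)}$.

If $0\in B_k(i)$, set $c_k(i)=0$. Process the remaining rows in nondecreasing order of $g_k$. If $B_k(i)$ meets the ball of an earlier center, let $c_k(i)$ be that center. Otherwise declare $i$ a center and set $c_k(i)=i$.

Let $\omega_k(0)=1-\epsilon$, and let $\omega_k(c)=\mu(B_k(c))$ for each center $c$. The balls of the centers are disjoint and avoid $0$. The processing order and the triangle inequality therefore give

$$
D_k(\boldsymbol a_i-\boldsymbol a_{c_k(i)})\le32g_k(i),\qquad
\omega_k(c_k(i))\ge e^{-g_k(i)},\qquad
\sum_{c\ne0}\omega_k(c)\le\epsilon. \tag{10}
$$

*The hierarchy and its terms.* For a sequence $\sigma=(c_1,\dots,c_k)$ with $1\le k\le K$, let $S_\sigma$ be the set of rows $i$ with $(c_1(i),\dots,c_k(i))=\sigma$. The nonempty sets $S_\sigma$, the singletons and $\mathcal M$ form a hierarchy.

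Set $c_0=0$. Let $\boldsymbol\Delta_\sigma$ be $\boldsymbol a_{c_k}-\boldsymbol a_{c_{k-1}}$ with its $j$th coordinate clipped to $[-3\cdot2^{-k}\rho_j,\,3\cdot2^{-k}\rho_j]$. With $\theta_k=2^{k-4}$ and $\omega(\sigma)=\prod_{l\le k}\omega_l(c_l)$, attach to each nonempty $S_\sigma$ the term

$$
w_\sigma(\boldsymbol z)=\boldsymbol\Delta_\sigma'\boldsymbol z-\ell_\sigma,\qquad
\ell_\sigma=\frac1{\theta_k}\ln\frac1{\omega(\sigma)}+\frac{\theta_k}2\|\boldsymbol\Delta_\sigma\|^2 .
$$

For a sequence of zeros we instead take $\ell_\sigma=0$, so that $w_\sigma=0$.

The bound $\Pi^4$ with $\theta=\theta_k$ gives $\Pi(w_\sigma)\le\omega(\sigma)/(e\theta_k)$. By (10), the sequences of length $k$ with some nonzero entry have total weight at most $k\epsilon$. Thus

$$
\sum_\sigma\Pi(w_\sigma)\le\frac{16\epsilon}e\sum_{k\ge1}k2^{-k}\le12\epsilon .
$$

Take $\beta=-12$, and attach to $\{i\}$ the residual term that makes the $i$th equation of (6) hold. It remains to show that this residual is nonpositive on $\mathcal W$, for then its $\Pi$-value is zero.

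Fix $i$. Let $\boldsymbol\Delta_k$ and $\ell_k$ belong to its sequence of length $k$. The residual is

$$
\boldsymbol R'\boldsymbol z-b_i+12+\sum_k\ell_k,\qquad\boldsymbol R=\boldsymbol a_i-\sum_k\boldsymbol\Delta_k. \tag{11}
$$

Put $A=1+\Psi_i(\mu)$, $\boldsymbol u_0=\boldsymbol a_i$, $\boldsymbol u_k=\boldsymbol a_i-\boldsymbol a_{c_k(i)}$ and $E_k=D_k(\boldsymbol u_k)$. Then

$$
E_0\le1\le A,\qquad\sum_{k=1}^K2^{-k}g_k(i)\le A,\qquad\sum_{k=1}^K2^{-k}E_k\le32A .
$$

*The constant part of (11).* Since $\boldsymbol\Delta_k$ is the clipped version of $\boldsymbol u_{k-1}-\boldsymbol u_k$,

$$
2^k|\Delta_{kj}|\le3\min\{2^{k-1}|u_{k-1,j}|,\rho_j\}+3\min\{2^k|u_{kj}|,\rho_j\}.
$$

Hence $4^k\|\boldsymbol\Delta_k\|^2\le18(E_{k-1}+E_k)$. Using (10),

$$
\sum_k\ell_k\le16\sum_k2^{-k}\sum_{l\le k}g_l(i)+\frac{18}{32}\sum_k2^{-k}(E_{k-1}+E_k)
\le32A+\frac{18}{32}\Big(\frac12+48A\Big)\le60A .
$$

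*The linear part of (11).* For a coordinate $j$, let $k$ be the first index in $\{0,\dots,K\}$ with $|u_{kj}|>2^{-k}\rho_j$, if there is one. Then $k\ge1$, because $|a_{ij}|\le1\le\rho_j$. Coordinate $j$ is not clipped before level $k$, so

$$
|R_j|=\Big|u_{k-1,j}-\sum_{l\ge k}\Delta_{lj}\Big|\le8\cdot2^{-k}\rho_j .
$$

Moreover, this coordinate contributes $n_j$ to $E_k$. If there is no such index, then $|R_j|=|u_{Kj}|\le2^{-K}\rho_j$. Altogether,

$$
\sum_jr_j|R_j|\le8\sqrt2\sum_{k=1}^K2^{-k}E_k+\sqrt2\cdot2^{-K}\sum_jn_j\le364A .
$$

On $\mathcal W$, the residual (11) is therefore at most $436A-b_i\le0$. ■

To find a good allocation we need a lower bound on Bernoulli processes. Apart from its form and its explicit constant, the next lemma is due to Liu and Zadik [14]. For completeness we give a short version of their Cauchy channel argument.

**Lemma 1** *Let $\boldsymbol t_0,\dots,\boldsymbol t_m\in\mathbb R^n$ and $d_0,\dots,d_m\in\mathbb R$. Let $\mu$ be a probability vector and let $\boldsymbol\eta$ be uniform on $\{-1,1\}^n$. Put*

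$$
H_k=-\sum_i\mu_i\ln\sum_l\mu_l\exp\Big(-\frac18\sum_j\min\{4^k(t_{ij}-t_{lj})^2,1\}\Big),
$$

$$
\Lambda=\mathrm E\max_l(\boldsymbol t_l'\boldsymbol\eta-d_l)+\sum_l\mu_ld_l .
$$

*Then $\sum_{k\ge1}2^{-k}H_k\le70\Lambda$.*

**Proof :** Let $L$ have law $\mu$ and put $\boldsymbol T=\boldsymbol t_L$. Let $\boldsymbol V_\lambda=\boldsymbol T+\lambda\boldsymbol C$, where $\boldsymbol C$ is independent of $L$ and has independent standard Cauchy coordinates. We write $\mathrm{MI}$ for mutual information and put $\mathcal I(\lambda)=\mathrm{MI}(L;\boldsymbol V_\lambda)$.

Two Cauchy laws of scale $\lambda$ whose centers differ by $\delta$ have relative entropy $\ln(1+\delta^2/4\lambda^2)$; see [9]. Their total variation distance is $\frac2\pi\arctan(|\delta|/2\lambda)$. Thus $\mathcal I(\lambda)=O(\lambda^{-2})$. Also $\mathcal I\le\ln(m+1)$, so $\mathcal I$ is integrable on $(0,\infty)$. It is nonincreasing, because the scales of independent Cauchy variables add.

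*Step 1: $\sum_k2^{-k}H_k\le4\int\mathcal I$.* Let $f_l$ be the density of $\boldsymbol V_\lambda$ given $L=l$. Put $f=\sum_l\mu_lf_l$ and $\phi=\sum_l\mu_l\sqrt{f_l}$. Evaluating these functions at $\boldsymbol V_\lambda$, we have the bound of Haussler and Opper [11],

$$
\mathcal I(\lambda)=-\mathrm E\ln\frac{\phi}{\sqrt{f_L}}-\mathrm E\ln\frac f{\phi\sqrt{f_L}}
\ \ge\ -\sum_i\mu_i\ln\sum_l\mu_l\int\sqrt{f_if_l}.
$$

Here Jensen's inequality is applied to the first term given $L$. It is applied to the second term unconditionally, using $\mathrm E[f/(\phi\sqrt{f_L})]=1$.

Take $\lambda=2^{-k-1}$. In a coordinate with shift $\delta$, the total variation distance $\mathrm{TV}$ is at least $\frac12\min\{2^k|\delta|,1\}$. The corresponding factor of $\int\sqrt{f_if_l}$ is at most $\sqrt{1-\mathrm{TV}^2}\le\exp(-\frac18\min\{4^k\delta^2,1\})$. Hence $H_k\le\mathcal I(2^{-k-1})$. Step 1 follows because $\mathcal I$ is nonincreasing.

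For the next two steps, fix $\lambda$ and write $\boldsymbol V=\boldsymbol V_\lambda$. Let $\boldsymbol V_{-j}$ omit coordinate $j$, and let $T_j^*$ be a conditionally independent copy of $T_j$ given $\boldsymbol V_{-j}$. Put

$$
\chi(x)=\frac{x^2}{1+x^2},\qquad M(\lambda)=\sum_j\mathrm E\,\chi\Big(\frac{T_j-T_j^*}\lambda\Big).
$$

*Step 2: $\int\mathcal I\le\ln4\int M$.* Generate $\boldsymbol V$ by adding independent Cauchy noise of scale $\lambda/2$ to an observation $\boldsymbol U$ of $\boldsymbol T$ at scale $\lambda/2$. Given $(L,\boldsymbol V)$, the $U_j$ are independent, and the law of $U_j$ depends only on $(T_j,V_j)$. Therefore

$$
\mathcal I(\lambda/2)-\mathcal I(\lambda)=\mathrm{MI}(L;\boldsymbol U\mid\boldsymbol V)\le\sum_j\mathrm{MI}(T_j;U_j\mid\boldsymbol V).
$$

Condition on $\boldsymbol V_{-j}$. The $j$th term becomes $\mathrm{MI}(T_j;U_j)-\mathrm{MI}(T_j;V_j)$. Let $Q_{t,\lambda}$ denote the Cauchy law with center $t$ and scale $\lambda$. For any fixed $t$,

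$$
\mathrm{MI}(T_j;V_j)=\mathrm E\,\mathrm{KL}(Q_{T_j,\lambda}\|Q_{t,\lambda})-\mathrm{KL}(\mathrm{law}(V_j)\|Q_{t,\lambda}).
$$

The same identity holds for $U_j$ at scale $\lambda/2$. By data processing, its subtracted term is at least as large. With $x=(T_j-t)/\lambda$, the difference of the two informations is thus at most

$$
\mathrm E\ln\frac{1+x^2}{1+x^2/4}=-\mathrm E\ln\Big(1-\frac34\chi(x)\Big)\le\ln4\cdot\mathrm E\chi(x),
$$

where the last step uses convexity in $\chi\in[0,1]$. Averaging $t$ over the conditional law of $T_j$ gives $\mathcal I(\lambda/2)-\mathcal I(\lambda)\le M(\lambda)\ln4$. The left side integrates to $\int\mathcal I$.

*Step 3: $\int M\le4\pi\Lambda$.* For fixed $L$ and $\boldsymbol C$, consider the continuous piecewise linear function

$$
F(\lambda)=\max_l\big\{\lambda\|\boldsymbol C\|_1-\|\boldsymbol V_\lambda-\boldsymbol t_l\|_1-d_l\big\}.
$$

We have $F(0)\ge-d_L$. For large $\lambda$ it equals $\max_l(\boldsymbol t_l'\boldsymbol\eta-d_l)-\boldsymbol T'\boldsymbol\eta$, where $\boldsymbol\eta=\operatorname{sign}\boldsymbol C$. Hence $\mathrm E\int_0^\infty F'\le\Lambda$.

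The least maximizing index $\hat l$ is a function of $\boldsymbol V_\lambda$ alone, and so is $\psi_j=\operatorname{sign}(V_{\lambda,j}-t_{\hat lj})$. For all but finitely many $\lambda$,

$$
F'(\lambda)=\sum_j(|C_j|-\psi_jC_j)=2\sum_j|C_j|\,\mathbf 1\{\psi_j\ne\operatorname{sign}C_j\}.
$$

Fix $\lambda$, $j$ and $\boldsymbol V_{-j}$, and regard $\psi_j$ as a function of $v=V_j/\lambda$. The conditional expectation of the $j$th term is $\mathrm E[\Gamma(T_j/\lambda)+\Gamma(T_j^*/\lambda)]$, where

$$
\Gamma(t)=\int\frac{|v-t|}{\pi(1+(v-t)^2)}\,\mathbf 1\{\psi_j(v)\ne\operatorname{sign}(v-t)\}\,dv .
$$

If $v$ lies strictly between $t$ and $t^*$, one of the two indicators equals one. With $\delta=|t-t^*|$, this gives

$$
\Gamma(t)+\Gamma(t^*)\ge\int_0^\delta\frac{\min\{x,\delta-x\}}{\pi(1+\delta^2)}\,dx=\frac{\chi(\delta)}{4\pi}.
$$

Summing over $j$ and applying Tonelli's theorem proves Step 3. The lemma follows because $16\pi\ln4<70$. ■

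**Proposition 2** *If $\epsilon\le0.1$ and $\boldsymbol Y$ has margin $\tau$, there is an allocation $\mu$ with*

$$
1+\Psi_i(\mu)\le335\,\kappa b_i/\tau\qquad\forall i.
$$

**Proof :** Let $\xi_j$ be $1/\rho_j$ times a sum of $n_j$ independent signs, independently for each $j$. Then $|\xi_j|\le r_j$, and $\xi_j$ has variance one and both deviations at most one. By (7), the law of $\boldsymbol\xi/\kappa$ belongs to $\mathcal F$.

Write $\boldsymbol a_i'\boldsymbol\xi=\boldsymbol t_i'\boldsymbol\eta$, where $\boldsymbol\eta$ lists all the signs and $\boldsymbol t_i$ repeats the entry $a_{ij}/\rho_j$ exactly $n_j$ times. Then $\|\boldsymbol t_i\|=1$ for $i\ge1$, and the exponent in Lemma 1 is $-D_k(\boldsymbol a_i-\boldsymbol a_l)/8$. Put

$$
d_0=0,\qquad d_i=\kappa b_i/\tau,\qquad f(\boldsymbol\eta)=\max_{0\le l\le m}(\boldsymbol t_l'\boldsymbol\eta-d_l)\ge0 .
$$

The margin assumption says that $\mathrm P(f>0)\le\epsilon$. We draw two consequences.

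First, $\mathrm E(\boldsymbol t_i'\boldsymbol\eta)^4\le3$. Symmetry and the Paley–Zygmund inequality give $\mathrm P(\boldsymbol t_i'\boldsymbol\eta>0.4)\ge0.84^2/6>0.1$. Hence $d_i>0.4$ for $i\ge1$.

Second, let $f^{(j)}$ be $f$ with sign $j$ flipped. If $f>0$ and $l$ attains the maximum, then $f-f^{(j)}\le2|t_{lj}|$. If $f=0$, then $f-f^{(j)}\le0$. The Efron–Stein inequality yields

$$
\operatorname{Var}f\le\frac12\sum_j\mathrm E\big((f-f^{(j)})^+\big)^2\le2\epsilon .
$$

By the Cauchy–Schwarz inequality, $(\mathrm Ef)^2\le\epsilon\,\mathrm Ef^2$. Thus $\mathrm Ef\le\epsilon\sqrt{2/(1-\epsilon)}\le1.5\epsilon$.

Now let $\nu$ be any probability vector on $\mathcal M$, and apply Lemma 1 to the allocation $\mu^\nu=(1-\epsilon,\epsilon\nu)$. Drop the nonnegative term $i=0$ from $H_k$ and divide by $\epsilon$. This gives

$$
\sum_i\nu_i\big(\Psi_i(\mu^\nu)-70d_i\big)\le105 .
$$

The function $\sum_i\nu_i(\Psi_i(\mu)-70d_i)$ is continuous, convex in $\mu$ and linear in $\nu$. By the minimax theorem, a single allocation satisfies $\Psi_i(\mu)\le70d_i+105$ for all $i$. Since $d_i>0.4$, we get $1+\Psi_i(\mu)\le335d_i$. ■

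**Proof of Theorem 3 :** Take $\tau=2\cdot10^5\kappa$. Proposition 2 shows that all $b_i$ are positive and that the convex function

$$
\Theta(\mu)=\max_i\ 440\big(1+\Psi_i(\mu)\big)/b_i
$$

has minimum at most $0.74$. By Proposition 1, any allocation with $\Theta(\mu)\le1$ gives the required hierarchy.

To compute one, restrict to allocations with $\mu_i\ge\epsilon/(10m)$ for all $i$. Mixing an allocation with the equal one, in proportions $0.9$ and $0.1$, raises each $\Psi_i$ by at most $\ln(10/9)$. The restricted minimum is therefore below $0.83$. On the restricted simplex, the partial derivatives of $\Psi_i$ are at most $10m/\epsilon$ in absolute value, and $1+\Psi_i\ge1$. The ellipsoid method thus minimizes $\Theta$ within ten percent in a number of iterations polynomial in $m$ and $\ln(1/\epsilon)$. Each iteration is polynomial in $m$, $N$ and $K$. ■

### 3.3 Optimizing over the hierarchy

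In Theorem 3 the parameters depend on $\boldsymbol Y$, as the weights do in [5, Theorem 7]. Section 4 shows that some such dependence is necessary in general. Under right-hand side uncertainty, however, the hierarchy and the decision can be chosen together.

Suppose the vectors $\boldsymbol y_i$ are fixed and only the $y_i^0$ are decisions. Then $\mathcal J$, $\boldsymbol\alpha$ and the functions $\Psi_i$ are fixed, and (9) is jointly convex in $(\boldsymbol b,\mu)$. It can be written with $O(mK)$ exponential cones.

**Algorithm 1**

1. Minimize $\boldsymbol c'\boldsymbol x$ over $(\boldsymbol x,\boldsymbol Y)\in X$ and allocations $\mu$, subject to (4) and (9). If this is infeasible, take the equal allocation.
2. Build the hierarchy of Proposition 1 from $\mu$.
3. Minimize $\boldsymbol c'\boldsymbol x$ over $(\boldsymbol x,\boldsymbol Y)\in X$, subject to (4) and (6) for this hierarchy.

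Let $Z(\tau)$ be the infimum of $\boldsymbol c'\boldsymbol x$ over the points of $X$ with margin $\tau$, so that $Z(1)$ is the value of (1).

**Corollary 1** *Suppose Assumption U holds with $I=N$, $\epsilon\le0.1$, the vectors $\boldsymbol y_i$ are fixed, and $X$ is compact and convex. The value $Z^H$ of Step 3 satisfies*

$$
Z(1)\le Z^H\le Z(2\cdot10^5\kappa).
$$

**Proof :** The first inequality is Theorem 1(a). By Proposition 2, every point of $X$ with margin $2\cdot10^5\kappa$ is feasible in Step 1 with some allocation. By Proposition 1, the optimal decision of Step 1 is feasible in Step 3. ■

## 4 Comparison Studies

We now show that the earlier approximations have no dimension-free factor. The example has two uncertain parameters, and its rows are the sides of a regular polygon.

Let $m\ge4$ be even, $\epsilon\le0.1$ and $r=\sqrt{2\ln(m/\epsilon)}$. Take $I=N=2$, $p_j=q_j=1$ and $\mathcal W=[-r,r]^2$, with $\boldsymbol\Sigma$ either absent or the identity. Then $\kappa=1$. Let

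$$
y_i(\boldsymbol z)=\boldsymbol a_i'\boldsymbol z-b,\qquad\boldsymbol a_i=\big(\cos(2\pi i/m),\ \sin(2\pi i/m)\big).
$$

**Theorem 4** *In this example, $\boldsymbol Y$ has margin $\tau$ whenever $b\ge2\tau\sqrt{\ln(4/\epsilon)}$. On the other hand, $b\ge r-3$ is necessary for*

**(a)** *the system (4), (5), with any $\boldsymbol\alpha$ and $\mathcal J$, and with $\Pi$ replaced by any upper bound on $\mathrm Ew^+$ valid on $\mathcal F$;*

**(b)** *the Bonferroni approximation, with any split of $\epsilon$ and exact individual chance constraints.*

*Hence both schemes have factor at least*

$$
\frac{\sqrt{2\ln(m/\epsilon)}-3}{2\sqrt{\ln(4/\epsilon)}} .
$$

**Proof :** With probability at least $1-\epsilon$, both coordinates are at most $\sqrt{2\ln(4/\epsilon)}$ in absolute value. This proves the claim on the margin.

Suppose one of the two schemes accepts some $b<r-3$. Consider a standard normal vector with each coordinate clipped to $[-r,r]$. Its law belongs to $\mathcal F$, and safety under it forces $b>0$. For either unit vector $\boldsymbol a_i^\perp$ orthogonal to $\boldsymbol a_i$, the square

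$$
Q_i=\{s\boldsymbol a_i+t\boldsymbol a_i^\perp:\ b+1\le s\le b+2,\ 0\le t\le1\}
$$

lies in the open disc of radius $r$. Its probability is therefore at least

$$
\delta=(2\pi)^{-1}e^{-((b+2)^2+1)/2}.
$$

Since $y_i\ge1$ on $Q_i$, case (b) requires $m\delta\le\epsilon$.

In case (a), no row satisfies (4), so $\mathcal J=\mathcal M$. Violation has positive probability, so $\beta<0$. Replace the bound by the true expectation and divide by $|\beta|$. After renaming $\boldsymbol\alpha$ and $w$,

$$
\mathrm E(w+1)^++\sum_i\mathrm E(\alpha_iy_i-w)^+\le\epsilon .
$$

Jensen's inequality gives $w^0\le\epsilon-1<0$. It also gives $(w^0+1)+(-\alpha_ib-w^0)\le\epsilon$, so $\alpha_i\ge0.9/b$ for all $i$.

At least $m/2$ rows satisfy $\boldsymbol w'\boldsymbol a_i\le0$. For these rows choose $\boldsymbol a_i^\perp$ with $\boldsymbol w'\boldsymbol a_i^\perp\le0$. Then $w\le0$ and $\alpha_iy_i-w\ge\alpha_i$ on $Q_i$. Hence $0.45\,m\delta/b\le\epsilon$.

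Now $\max\{1,b/0.45\}\le e^b$ and $2\pi e^{1/2}<e^{5/2}$. In both cases we obtain

$$
e^{r^2/2}=m/\epsilon\le e^b/\delta<e^{(b+3)^2/2},
$$

which contradicts $b<r-3$. ■

By Theorem 3, a hierarchy accepts this example for all $b\ge4\cdot10^5\sqrt{\ln(4/\epsilon)}$, whatever $m$ is. Two further examples show that two features of Theorem 3 cannot be removed.

**Remark (dependence on $\boldsymbol Y$) :** No single convex safe set has a dimension-free factor when all coefficients are decisions. Take $I=N=m$, $p_j=q_j=1$, $\mathcal W=[-r,r]^m$ and $b=\tau\sqrt{2\ln(1/\epsilon)}$. For each $i$, the system whose $i$th row is $z_i-b$ and whose other rows vanish has margin $\tau$. The average of these $m$ systems requires $z_i\le b$ for all $i$. Under independent clipped normal variables, this is safe only if $b\ge(1-o(1))\sqrt{2\ln m}$ as $m\to\infty$.

**Remark (dependence on $\kappa$) :** With the bound $\Pi$ of Section 2, linear growth in $\kappa$ is necessary already for $m=1$. Take $I=N$, $p_j=\kappa$, $q_j=1$ and $\mathcal W=[-\kappa,\kappa]^N$, with $\boldsymbol\Sigma$ the identity. Let $y(\boldsymbol z)=\boldsymbol u'\boldsymbol z-b$, where $\boldsymbol u=N^{-1/2}\boldsymbol 1$.

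By [5, Theorem 5], acceptance implies $y\le0$ on the intersection of the five uncertainty sets $\mathcal U_l(\epsilon)$ defined there. For small $\epsilon$ and then large $N$, the point $\kappa\sqrt{2\ln(1/\epsilon)}\,\boldsymbol u$ lies in all five. Thus acceptance requires $b\ge\kappa\sqrt{2\ln(1/\epsilon)}$. Bernstein's inequality gives margin $\tau$ once $b\ge\tau\big(\sqrt{2\ln(1/\epsilon)}+o(1)\big)$ as $N\to\infty$. So no factor below $\kappa$ holds uniformly.

The last example with $\kappa=1$ also shows the cost of ignoring independence. For large $N$, the two-point distributions along $\boldsymbol u$ that are extremal in Cantelli's inequality lie in $\mathcal W$. Any safe method that uses only the mean, covariance and support, such as that of [20], then needs $b\ge\sqrt{(1-\epsilon)/\epsilon}$. Its factor relative to $\mathcal F$ is unbounded as $\epsilon\to0$. We do not claim that (6) contains the approximation of [20] on every instance.

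## 5 Conclusion

Replacing the single shared term of Chen, Sim, Sun and Teo by a hierarchy of shared terms preserves safety and convexity, never shrinks the feasible set, and at most doubles the size of the model. For independent uncertainties with bounded $\kappa$ and $\epsilon\le0.1$, it removes a loss of order $\sqrt{\ln m}$ that no choice of weights or single-row bounds can remove from the original formulation. Under right-hand side uncertainty the guarantee is attained globally by convex programming.

The constant we prove is too large to predict performance at practical sizes, and we have not carried out numerical tests. It remains open to find the best constant, and to obtain a comparable guarantee relative to $\mathcal F$ when only some coordinates are independent.
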